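# Limits of variance estimation for multiple imputation with chained normal and logistic models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robins–Wang (RW) variance estimator was recently adapted to multiple imputation by chained equations (MICE). Its justification covers sequential fits and leaves general chained fits open. We show how far any extension can go. We consider one continuous and one binary incomplete variable, each regressed on all other variables, with finitely supported covariates. The normal and logistic models are correct and compatible, data are missing at random, and the analysis is a sample proportion.

For suitable covariates and missingness patterns, the large-sample MICE iteration can approximate, on a compact set, any smooth map that fixes the origin. In particular, it can be chaotic. For a fixed number of imputations and $T_n\le n$ iterations, we then show that locally uniformly consistent variance estimation is possible in every design if and only if $T_n=o(\log n)$. Finally, we construct an open set of parameters on which, almost everywhere, the asymptotic variance grows exponentially with the number of iterations while its RW estimate stays bounded. At almost every parameter in this set, every variance estimator is inconsistent along some sequence of at most $\log n$ iterations. The examples use rare strata with heavy missingness.

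## 1 Introduction

Rubin's rules can misstate the variance of a multiple imputation estimator when the imputation and analysis procedures are uncongenial (Meng, 1994). Robins and Wang (2000) gave a sandwich estimator that allows both models to be misspecified. Yu, D'Agostino McGowan and Williamson (2026), hereafter YDW, compute its components from the last iteration of MICE (van Buuren and Groothuis-Oudshoorn, 2011). They justify this estimator, RW-MICE, when a normal and a logistic model are fitted to the same validated records. They leave other specifications to be verified.

When the two variables are missing in different records, each fit depends on values imputed from the other. One might expect a better formula, or the bootstrap (Bartlett and Hughes, 2020), to account for this feedback however long the algorithm runs.

Earlier work on the feedback concerns convergence. Liu et al. (2014) show that compatible models reproduce Bayesian imputation asymptotically, under further conditions on the priors and the stability of the chain. Zhu and Raghunathan (2015) prove convergence under a closure condition on the conditional families. A recent preprint (arXiv:2612.49031) treats population-level convergence with nonparametric conditionals. Li, Yu and Rubin (2012) give cautionary examples with incompatible models. Closest to our setting, Hughes et al. (2014) show that compatible normal and logistic models need not be equivalent to joint-model imputation. The differences in their simulations were small.

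We show that this pair of models can approximate arbitrary smooth dynamics with a fixed point, even when both models are correct. This gives lower bounds for all variance estimators, including Rubin's rules and resampling methods. Among runs of at most $n$ iterations, a chain-rule RW estimator is valid for $o(\log n)$ iterations, and no estimator has a locally uniform guarantee in all designs beyond that range. Related impossibility results after model selection (Leeb and Pötscher, 2006) concern uniformity near special parameter values, and pointwise consistent estimators still exist there. In our chaotic example, with a suitable number of iterations, pointwise consistency fails almost everywhere on an open set.

The construction uses the neural-network approximation argument of Leshno et al. (1993). Similar universality results are known for recurrent networks (Funahashi and Nakamura, 1993) and learning in games (Andrade, Frongillo and Piliouras, 2021). The lower bounds combine Le Cam's two-point method with the idea of shadowing (Bowen, 1975).

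Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Variance estimation with chained imputation

### 2.1 Data and notation

Each of $n$ independent subjects has a continuous variable $A$, a binary variable $D$, and fully observed covariates $W\in\mathbb R^q$ that include an intercept. The observed record $O$ is complete, lacks only $A$, or lacks only $D$. We write $P_n$ for the sample average.

A *cell* is a covariate value together with one of these three patterns, and a *design* is a finite set of cells. We require every covariate value in the design to appear in a complete cell, and these values to span $\mathbb R^q$. Within each cell,

$$
P(D=1\mid W)=\operatorname{expit}(\zeta^\top W),\qquad A\mid W,D\sim N(\eta^\top W+\eta_DD,\sigma^2).\tag{1}
$$

The parameter $\theta$ consists of $(\zeta,\eta,\eta_D,\sigma^2)$ and the positive cell probabilities. It ranges over an open subset $\Theta$ of a Euclidean space.

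Missingness depends only on $W$. By Bayes' rule, $D$ given $(W,A)$ follows a logistic regression, whose coefficient vector we call $\psi^\circ$. Both conditional models below are therefore correct and compatible.

### 2.2 Point estimation and the population recursion

> **Algorithm 1: Chained normal and logistic imputation**
>
> **Step 1 (Initialize).** Fill in missing values of $D$ by sampling its observed values with replacement.
>
> **Step 2 (Impute $A$).** Regress $A$ on $(W,D)$ among records with $A$ observed. Draw the residual variance and coefficients from the usual inverse chi-squared and normal distributions. Impute $A$ from the drawn model.
>
> **Step 3 (Impute $D$).** Fit a logistic regression of $D$ on $(W,A)$ among records with $D$ observed. Draw coefficients from the normal distribution centered at the fit, with the inverse information as covariance. Impute $D$ from the drawn model.
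>
> **Step 4 (Pool).** Perform Steps 2 and 3 $T$ times in each of $m$ independent chains. Let $\hat\beta^{(p)}$ be the final mean of $D$ in chain $p$, and return $\hat\beta=m^{-1}\sum_p\hat\beta^{(p)}$.

If a fit does not exist, any rule that keeps $D$ binary may be used. The number $m\ge1$ is fixed and arbitrary. The complete-data target is $\beta_0=E(D)$.

Let $\psi_t$ be the logistic coefficient draw in iteration $t$. Step 1 corresponds to an intercept-only vector $\psi_0$, with probability limit $\psi_0^*$.

To define the population recursion, impute $D$ using coefficients $\psi$. Then perform Steps 2 and 3 with population fits and no parameter draws, and call the new logistic coefficients $F(\psi)$. Let $h(\psi)$ be the population mean of $D$ after imputation using $\psi$, and put

$$
\psi_t^*=F(\psi_{t-1}^*),\qquad \beta_T^*=h(\psi_T^*).
$$

Correct specification gives $F(\psi^\circ)=\psi^\circ$. In the validation setting of YDW, both fits use only complete records, so $F$ is constant.

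### 2.3 Variance estimators

The quantity to be estimated is $V_{n,T}(\theta)=\operatorname{Var}_\theta(\hat\beta)$. A variance estimator $\widehat V_{n,T}$ may use the design, the data, all iterations of all chains, and additional randomization. For $M>1$, its probability of missing by more than a factor $M$ is

$$
\operatorname{err}_{n,T}(\theta)=P_\theta\{\widehat V_{n,T}/V_{n,T}(\theta)\notin[1/M,M]\}.
$$

We write $\widehat\Gamma_{\rm MICE}$ for the estimator in Section 3.1 of YDW, with analysis score $D-\beta$.

The delta-method calculation of Wang and Robins (1998) can also be carried through all iterations. It uses the following quantities:

- $d(\psi)$ and $d_0$ are the influence functions of $F(\psi)$ and $\psi_0^*$, and $d_t=d(\psi^*_{t-1})$.
- $U(\psi)$ is the conditional mean of the completed $D$ given $O$, minus $h(\psi)$.
- $V_{\rm mis}(\psi)$ is the expected conditional variance of the completed $D$ given $O$.
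- $Q(\psi)/n$ is the first-order covariance added by the random draws in one iteration.

Formulas for $d$ and $Q$ are in Appendix A.2. With $\kappa_t=h'(\psi_T^*)F'(\psi^*_{T-1})\cdots F'(\psi_t^*)$, define

$$
\Sigma_T=\operatorname{Var}\Big\{U(\psi_T^*)+\sum_{t=0}^T\kappa_td_t\Big\}
+\frac1m\Big\{V_{\rm mis}(\psi_T^*)+\sum_{t=1}^T\kappa_tQ(\psi^*_{t-1})\kappa_t^\top\Big\}.\tag{2}
$$

This is a functional of the law of $O$. Let $n\widehat\Gamma_T$ be its value at the empirical law. For fixed $T$ this construction is routine. We use it as the upper bound that matches our lower bound.

## 3 Limits of variance estimation

### 3.1 Dynamics of the conditional models

**Theorem 1.** *Let $f:\mathbb R^k\to\mathbb R^k$ be smooth with $f(0)=0$. Fix $\xi_0,\xi_1\in\mathbb R^k$, numbers $L,\delta>0$, and an integer $r\ge0$. There are a design with $q=2k+2$, constants $\alpha,\gamma>0$, and parameters $\theta(u)$, $|u|\le1$, with the following properties.*

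*(a) Incomplete records have probability less than $\delta$. The parameter $\theta(u)$ is affine in $u$, and only the probabilities of two complete cells depend on $u$.*

*(b) After reordering coordinates, write $\psi-\psi^\circ=(x,\gamma y)$ with $x\in\mathbb R^k$. Then $h=\beta_0(u)+\alpha g(x,y)$ for a function $g$ that does not depend on $u$. In the coordinates $(x,y)$, the differences*

$$
F_u(x,y)-(f(x),0),\qquad \psi_1^*(u)-(\xi_0+u\xi_1,0),\qquad g(x,y)-e_1^\top x,
$$

*and their derivatives in $(x,y,u)$ up to order $r$, have norm less than $\delta$ on $\{|x|\le L,\ |y|\le1,\ |u|\le1\}$.*

Here $e_1,\dots,e_k$ are the coordinate vectors. The condition $f(0)=0$ reflects the fixed point at $\psi^\circ$.

In the construction, cells with $D$ missing turn the current coefficients into sigmoid responses. The normal regression forms linear combinations of these responses and extrapolates them to cells with $A$ missing. The logistic regression cancels the resulting shift, and so stores the combinations as its new coefficients. One iteration thus evaluates a neural network with one hidden layer.

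### 3.2 The number of iterations

**Theorem 2.** *Let $1\le T_n\le n$.*

*(a) If $T_n=o(\log n)$, then in every design $\widehat\Gamma_{T_n}/V_{n,T_n}(\theta)\to1$ in probability, uniformly on compact subsets of $\Theta$.*

*(b) Otherwise there are a design and a parameter $\theta^\dagger$ such that, for every $M>1$, every variance estimator and every neighborhood $\mathcal N$ of $\theta^\dagger$,*

$$
\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal N}\operatorname{err}_{n,T_n}(\theta)>0.
$$

The proof of (b) varies only $u$. The bound therefore holds even when all regression parameters are known.

### 3.3 Failure on an open set

The parameter in Theorem 2(b) lies on the boundary between two basins of attraction, so it might be regarded as exceptional. Taking $f$ to double angles on a circle removes this objection.

**Theorem 3.** *There are a design with five covariates and an intercept, and a nonempty open set $\Theta_0\subset\Theta$, with the following properties.*

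*(a) For Lebesgue-almost every $\theta\in\Theta_0$ and all sufficiently large $T$,*

$$
\lim_{n\to\infty}nV_{n,T}(\theta)=\Sigma_T(\theta)\ge3^T.
$$

*In contrast, a single constant $C$ satisfies $P_\theta(n\widehat\Gamma_{\rm MICE}\le C)\to1$ for every $T$ and every $\theta\in\Theta_0$.*

*(b) For every $M>1$ there is $p_M>0$ such that every variance estimator satisfies*

$$
\limsup_{n\to\infty}\ \max_{T\le\log n}\operatorname{err}_{n,T}(\theta)\ge p_M
\quad\text{for almost every }\theta\in\Theta_0.
$$

Part (a) is a failure of the last-iteration formula, and (2) repairs it for each fixed $T$. Part (b) cannot be repaired. After a number of iterations of order $\log n$, the variance depends on digits of $\theta$ that the sample does not determine.

## 4 Discussion

Correct specification, compatibility, missingness at random and a small overall fraction of incomplete records do not together justify variance estimation for MICE. A guarantee beyond $o(\log n)$ iterations needs a further assumption, such as stability of the recursion. The difficulty comes from the algorithm, since (1) is a regular parametric model in which $\beta_0$ can be estimated in the usual way.

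The results have several limitations. The examples use strong extrapolation and rare strata in which one variable is nearly always missing. Their constants have not been evaluated, so they do not show that five iterations cause a large error at ordinary sample sizes. The unfavorable number of iterations in Theorem 3(b) may depend on $\theta$ and on the estimator.

We also use unpenalized fits, without software safeguards against collinearity or separation. Runs longer than $n$ iterations and predictive mean matching are not covered. Whether chaos can occur with correct models and data missing completely at random is not settled here.

## A Derivations

The complete cells make the population least-squares fit unique. They keep its coefficients bounded, and its residual variance bounded and away from zero, uniformly in $\psi$. They also make the population logistic log-likelihood strictly concave with a finite maximizer. By the implicit function theorem, $F$ is smooth in $(\psi,\theta)$. Its range is bounded for $\theta$ in a compact set.

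Constants $c,C>0$ may depend on the design and this compact set, but not on $n$ or $T$.

### A.1 Proof of Theorem 1

Take $W=(1,Z,X,X')$ with $Z\in\mathbb R$ and $X,X'\in\mathbb R^k$, and let

$$
P(D=1\mid W)=\operatorname{expit}(Z),\qquad A\mid W,D\sim N(D-\tfrac12,1).
$$

Then $P(D=1\mid W,A)=\operatorname{expit}(Z+A)$. All approximations below are in $C^r$ on compact sets.

**Approximating the map.** Define

$$
s_z(t)=E\{\operatorname{expit}(z+t+A)\mid Z=z\}-\operatorname{expit}(z).
$$

Then $s_z(0)=0$ and $s_z'>0$. For every $\ell\ge0$ we have $|\operatorname{expit}^{(\ell)}(v)-e^v|\le C_\ell e^{2v}$. Also $E(e^A\mid Z=z)\to1$ as $z\to-\infty$, and $E(e^{2A}\mid Z=z)$ is bounded. Hence

$$
e^{-z}s_z(t)\to e^t-1\qquad(z\to-\infty).\tag{3}
$$

Each nonconstant monomial in $x$ is a derivative of $e^{v^\top x}-1$ with respect to $v$ at zero, and so is a limit of finite differences. Polynomials vanishing at zero approximate $f$. Therefore $f$ is approximated arbitrarily well by a finite sum

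$$
\tilde f(x)=\sum_jc_j\,s_{z_j}(v_j^\top x),\qquad c_j,v_j\in\mathbb R^k.
$$

**Three adjustments.** First, add $k$ terms with $v_j=e_1,\dots,e_k$, choosing their coefficients so that

$$
\sum_jc_jv_j^\top=I.\tag{4}
$$

By (3), taking their $z_j$ very negative makes the change in $\tilde f$ arbitrarily small.

Second, let $\pi(u)=\frac{2+u}4\operatorname{expit}(1)+\frac{2-u}4\operatorname{expit}(-1)$. The two functions $\pi(u)-\operatorname{expit}(\pm1)$ span the affine functions of $u$. Adding two terms with $v_j=0$ and $z_j=\pm1$ therefore achieves

$$
\sum_jc_j\{\pi(u)-\operatorname{expit}(z_j)\}=\xi_0+u\xi_1,\tag{5}
$$

without changing $\tilde f$ or (4).

Third, add a term with $c_0=0$, $z_0=0$ and $v_0=te_1$ for small $t>0$. Give it weight $w_0=1/\{ts_0'(0)\}$, and give the other terms small positive weights $w_j$. Then $\sum_jw_js_{z_j}(v_j^\top x)$ approximates $e_1^\top x$.

**The design.** By (4), $B=\sum_jw_jv_jv_j^\top$ is invertible. Put

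$$
v_j'=c_j/w_j-B^{-1}v_j,\qquad B'=I+\sum_jw_jv_j'v_j'^\top.
$$

Equation (4) gives $\sum_jw_jv_j'v_j^\top=0$. Use the following cells, merging any that coincide, with probabilities proportional to their weights.

| Group | Pattern | $(Z,X,X')$ | Weight |
|---|---|---|---|
| 1 | complete | $(\pm1,0,0)$ | $(2\pm u)/4$ |
| 2 | complete | $(0,0,e_i)$, $i\le k$ | $\epsilon$ |
| 3 | $D$ missing | $(z_j,v_j,v_j')$ | $\epsilon w_j$ |
| 4 | $A$ missing | $(0,e_i,B'e_i)$, $i\le k$ | $\epsilon$ |
| 5 | complete | each value in groups 3 and 4 | $\epsilon^2$ |

This is a design in the sense of Section 2.1, and (a) holds for small $\epsilon$. In cell $j$ of group 3, let $\Delta_j(\psi)$ be the mean of the imputed $D$ minus $\operatorname{expit}(z_j)$.

Write the population estimating equations with these weights, and divide the equations for $X$ and $X'$ by $\epsilon$. The resulting system is smooth at $\epsilon=0$, where we now solve it.

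**The normal fit.** The equations for $(1,Z,D)$ and the variance involve only group 1, and give the true values. Let $a,a'$ be the coefficients of $X,X'$. The mean residual is $-\Delta_j-a^\top v_j-a'^\top v_j'$ in group 3 and $-a_i'$ in group 2. Thus

$$
Ba=-\sum_jw_jv_j\Delta_j,\qquad B'a'=-\sum_jw_jv_j'\Delta_j.
$$

In cell $i$ of group 4, the imputed $A$ has its true conditional law shifted by the $i$th coordinate of

$$
a+B'a'=-\sum_jc_j\Delta_j.
$$

**The logistic fit.** Group 1 gives the true coefficients of $(1,Z,A)$. Let $b,b'$ be the coefficients of $X,X'$. The equations for $X$ set the mean residual to zero in each cell of group 4. The equations for $X'$ then do the same in group 2.

Group 2 gives $s_0(b_i')=0$, so $b'=0$. Group 4 then gives $s_0\{b_i+(a+B'a')_i\}=0$, so

$$
b=\sum_jc_j\Delta_j(\psi).\tag{6}
$$

**Passing to positive $\epsilon$.** At $\epsilon=0$, the Jacobian in the unknown parameters is block triangular, in the order in which we solved for them. Its diagonal blocks are nonsingular. For the last block, this holds because the vectors $(0,e_i)$ and $(e_i,B'e_i)$ form a basis.

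By the implicit function theorem and uniqueness of the fits, the solutions converge as $\epsilon\to0$ to those just found. The convergence is in $C^r$ on compact sets of $(\psi,u)$.

Let $x$ be the logistic coefficient of $X$, and let $\gamma y$ collect the other coordinates of $\psi-\psi^\circ$. As $\gamma\to0$, $\Delta_j(\psi)\to s_{z_j}(v_j^\top x)$. Choose $\gamma$ small and then $\epsilon$ small. Equation (6) gives the claim for $F_u$.

At the start, $\Delta_j(\psi_0^*)\to\pi(u)-\operatorname{expit}(z_j)$, so (5) gives the claim for $\psi_1^*$. Finally, $h=\beta_0+\alpha\sum_jw_j\Delta_j$, where $\alpha$ is $\epsilon$ divided by the total weight. This gives the claim for $g$. ∎

We may also assume that both cells of group 1 have probability greater than $1/8$. Likewise, we may assume that the fitted residual variance is within $\delta$ of one, at $\psi_0^*$ and throughout the region in Theorem 1.

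### A.2 The sample recursion and Theorem 2(a)

Write $O_*(a)$ for a quantity whose $L^\ell$ norm is at most $C_\ell a$ for every $\ell$, uniformly in the iteration and for $\theta$ in a compact set.

Fix compact boxes containing neighborhoods of $\psi_0^*$ and of all population fits, with variances bounded away from zero. Modify the algorithm by replacing any starting value, fit or draw that is undefined or outside its box by a fixed element of the box.

**Lemma 1.** *For every $\ell$, a modified chain agrees with the original for $n$ iterations except with probability $O(n^{-\ell})$. It satisfies $\psi_0=\psi_0^*+P_nd_0+O_*(n^{-1})$ and*

$$
\psi_t=F(\psi_{t-1})+P_nd(\psi_{t-1})+\mu_t+O_*(n^{-1}),\qquad
\hat\beta^{(p)}=h(\psi_T)+P_nU(\psi_T)+\mu'.
$$

*The suprema over the box of $|P_nd|$, $|P_nU|$ and the norms of their derivatives are $O_*(n^{-1/2})$. Given the sample, $\mu_1,\dots,\mu_T,\mu'$ are martingale differences. They are $O_*(n^{-1/2})$, with conditional variances $Q(\psi_{t-1})/n$ and $V_{\rm mis}(\psi_T)/n$ up to $O_*(n^{-3/2})$.*

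*Proof.* Consider either fit, with estimating function $\Psi$. For the normal fit, use the normal equations and the squared residual minus the variance. Let $\bar\Psi=E(\Psi\mid O)$ average over the preceding imputation. It is smooth in the fitted parameter and in the parameter of that imputation. On the boxes, its derivatives are bounded by polynomials in the observed $|A|$.

For $\ell$ larger than the dimension, Sobolev's inequality bounds a supremum over a box by the $L^\ell$ norms of the function and its gradient. With the Marcinkiewicz–Zygmund inequality, this shows that $P_n\bar\Psi-E\bar\Psi$ and its derivatives are uniformly $O_*(n^{-1/2})$.

Given the sample and all parameter draws made before the preceding imputation, the newly imputed values are independent. The same argument therefore applies to $P_n(\Psi-\bar\Psi)$ and its derivatives in the fitted parameter.

The population equation has a uniformly nonsingular Jacobian $\mathcal H$ at its root. By Markov's inequality and the inverse function theorem, the sample equation has a nearby root except with probability $O(n^{-\ell})$. Strict concavity of the regression criterion makes this root the fit. By Taylor expansion, it differs from the population root by

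$$
-\mathcal H^{-1}P_n\bar\Psi-\mathcal H^{-1}P_n(\Psi-\bar\Psi)+O_*(n^{-1}).
$$

Up to $O_*(n^{-1})$, the parameter draw adds a linear function of new normal and standardized chi-squared variables. Write its covariance as $Q_{\rm draw}/n$. The fit thus contributes the influence function $-\mathcal H^{-1}\bar\Psi$ and, on the root-$n$ scale, the noise covariance

$$
\mathcal H^{-1}E\{\operatorname{Var}(\Psi\mid O)\}\mathcal H^{-\top}+Q_{\rm draw}.
$$

Call these $d_A,Q_A$ for the normal fit and $d_D,Q_D$ for the logistic fit. Let $J$ be the derivative of the population logistic fit in the normal parameters. Composing the two expansions gives the claim for $\psi_t$, with

$$
d=d_D+Jd_A,\qquad Q=Q_D+JQ_AJ^\top.
$$

The exceptional events are absorbed in the remainder, and a union bound covers $n$ iterations. The vector $\psi_0$ is a smooth function of two sample proportions. The term $\mu'$ is the average of the centered final Bernoulli draws. ∎

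Since $\hat\beta^{(p)}\in[0,1]$, the modification changes means and variances by less than any power of $1/n$. We use the modified chains from now on.

**Proof of Theorem 2(a).** Since $F$ is Lipschitz on the box, induction gives $\|\psi_t-\psi_t^*\|_4\le C^{t+1}n^{-1/2}$. Expanding Lemma 1 about the population orbit and iterating gives

$$
\hat\beta^{(p)}-\beta_T^*=P_n\Big\{U(\psi_T^*)+\sum_{t=0}^T\kappa_td_t\Big\}+\mu'+\sum_{t=1}^T\kappa_t\mu_t+R,\qquad \|R\|_2\le C^T/n.
$$

The martingale terms are uncorrelated with functions of the sample, with each other, and across chains. Also $n\operatorname{Var}(\mu_t)=Q(\psi_{t-1}^*)+O(C^Tn^{-1/2})$, and similarly for $\mu'$. After increasing $C$,

$$
|nV_{n,T}-\Sigma_T|\le C^Tn^{-1/2}.\tag{7}
$$

Formula (2) is built from $\psi_0^*$, $F$, $F'$, $h'$, $Q$, $V_{\rm mis}$, and the covariance functions of $d_0$, $d(\cdot)$ and $U(\cdot)$. These are bounded and Lipschitz on the box. By the uniform bounds in the proof of Lemma 1, their empirical versions have uniform error $O_p(n^{-1/2})$. Propagating this error through the orbit and the products $\kappa_t$ gives

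$$
|n\widehat\Gamma_T-\Sigma_T|\le C^TO_p(n^{-1/2}).
$$

Both errors vanish when $T=o(\log n)$. If some cell has $D$ missing, then $\Sigma_T\ge V_{\rm mis}(\psi_T^*)/m\ge c/m$. Otherwise $\Sigma_T=\operatorname{Var}(D)\ge c$. The ratio therefore tends to one. ∎

### A.3 Two tools for the lower bounds

We now index probabilities and variances by $u$.

**Lemma 2.** *Let $|u-v|\le K/\sqrt n$. Then*

$$
|E_v\hat\beta-E_u\hat\beta|\le e^{K^2/2}V_{n,T}(u)^{1/2}.
$$

*If $V_{n,T}(u)$ and $V_{n,T}(v)$ differ by a factor greater than $M^2$, then $\operatorname{err}_{n,T}(u)+\operatorname{err}_{n,T}(v)\ge e^{-K^2}/4$.*

*Proof.* Two cell probabilities, each greater than $1/8$, change by at most $|u-v|/4$. The likelihood ratio of the sample therefore has second moment at most $\{1+(u-v)^2\}^n\le e^{K^2}$. Independent randomization does not change this ratio. The first claim follows from Cauchy–Schwarz, as in Chapman and Robbins (1951).

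For the second claim, an estimate within a factor $M$ of one variance is not within that factor of the other. Cauchy–Schwarz gives $1-\operatorname{err}(v)\le e^{K^2/2}\operatorname{err}(u)^{1/2}$. Thus $\operatorname{err}(v)\ge1/2$ or $\operatorname{err}(u)\ge e^{-K^2}/4$. ∎

The next lemma shows that noise in an expanding recursion acts like a small change in $u$. Write $\psi=(\phi,\rho)$ with $\phi$ scalar, and define $\nu_t$ by

$$
\psi_1=\psi_1^*(u)+\nu_1,\qquad \psi_t=F_u(\psi_{t-1})+\nu_t\quad(t\ge2).
$$

Put $S=\max_{t\le T}(2/3)^{t-1}|\nu_t|$ and $S'=\max_{t\le T}(2/3)^{T-t}|\nu_t|$.

**Lemma 3.** *Let $\lambda\ge2$ and $\delta\le1/100$. Suppose $\psi_1^*(u)-(u,0)$ is $\delta$-Lipschitz. Suppose also that $F_u(\phi,\rho)-(\lambda\phi,0)$ is $\delta$-Lipschitz in each of $\phi,\rho,u$, on a product region containing the compared orbits before time $T$.*

*(a) If $|u-v|\ge20S$, then $\phi_T-\phi_T^*(v)$ has the sign of $u-v$ and magnitude at least $(\lambda-\frac12)^{T-1}|u-v|/2$.*

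*(b) If the hypotheses hold for all $v$ with $|v-u|\le20S$, then one such value $\hat u$ satisfies $|\psi_T-\psi_T^*(\hat u)|\le2(S+S')$.*

*Proof.* Let $w=u-v$ and $(a_t,b_t)=\psi_t-\psi_t^*(v)$. Both $|a_1-w|$ and $|b_1|$ are at most $\delta|w|+|\nu_1|$, and

$$
\max\{|a_{t+1}-\lambda a_t|,\ |b_{t+1}|\}\le\delta(|a_t|+|b_t|+|w|)+|\nu_{t+1}|.\tag{8}
$$

For (a), take $w>0$ by symmetry. We claim that $a_t\ge|b_t|$ and $a_t\ge(\lambda-\frac12)^{t-1}w/2$. This holds at $t=1$. If it holds at $t$, then $w\le2a_t$ and $|\nu_{t+1}|\le(3/2)^tw/20\le0.15a_t$. The right side of (8) is then at most $0.19a_t$, which proves the claim at $t+1$.

For (b), apply (a) at $v=u\pm20S$. The intermediate value theorem gives $v=\hat u$ with $a_T=0$. For this value, put

$$
N=\max_{t\le T}(2/3)^{T-t}\max(|a_t|,|b_t|),\qquad R=\delta(3N+20S)+S'.
$$

By (8), each weighted $|b_t|$ is at most $R$. Solving (8) for $a_t$ shows that each weighted $|a_t|$ with $t<T$ is at most $(N+R)/3$. Hence $N\le R$, which gives $N\le2(S+S')$. ∎

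In both applications, Lemma 1 gives $\nu_t=O_*(n^{-1/2})$. Bounding the maxima by sums shows that $S$ and $S'$ are $O_*(n^{-1/2})$, uniformly in $T\le n$. We work on the event $\max_{t\le n}|\nu_t|\le n^{-1/3}$, whose complement has probability $O(n^{-\ell})$ for every $\ell$.

### A.4 Proof of Theorem 2(b)

Restrict attention to a subsequence on which $T_n\ge c_1\log n$, with $c_1>0$. Choose $\lambda\ge4$ with $\log(\lambda-\frac12)>2/c_1$.

Let $f$ be smooth, odd and nondecreasing, with $f(x)=\lambda x$ on $[-1,1]$ and $f(x)=2\lambda$ for $x\ge3$. Apply Theorem 1 with $k=r=1$, $\xi_0=0$, $\xi_1=1$, $L=3\lambda$ and $\delta=1/100$.

**Two attracting regions.** From time 1, the population and sample orbits stay in $\{|x|\le3\lambda,\ |y|\le1\}$. An orbit with $x>1$ enters $\{x\ge3\}$ at the next step and remains there. On that region $F_u$ is a contraction. Its fixed point $\psi_+(u)$ is continuous in $u$ and within $\delta$ of $(2\lambda,0)$. The same holds on the negative side, with fixed point $\psi_-(u)$.

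Consider the values of $u$ whose population orbits reach $x>1$, and those whose orbits reach $x<-1$. These sets are open and disjoint, and contain $1/2$ and $-1/2$, respectively. Some $u^\dagger\in(-1/2,1/2)$ belongs to neither, so its orbit stays in $|x|\le1$.

Put $\theta^\dagger=\theta(u^\dagger)$ and $\beta_\pm=h\{\psi_\pm(u^\dagger)\}$. The bound on $g$ gives $\beta_+>\beta_-$.

**Nearby parameters.** Let $u=u^\dagger+K/\sqrt n$ with $K\ge1$. Except with probability $C/K^2$, we have $20S\le K/\sqrt n$. On this event, apply Lemma 3(a) with $(\phi,\rho)=(x,y)$ and $v=u^\dagger$, up to the first exit from $|x|\le1$.

By the choice of $\lambda$, the sample orbit exits before time $T_n/2$ for large $n$. It exits on the positive side, and then contracts to within $o(1)$ of $\psi_+(u)$. The negative side is symmetric. Since $\hat\beta$ is an average of variables in $[0,1]$,

$$
E_{u^\dagger\pm K/\sqrt n}(\hat\beta-\beta_\pm)^2\le C/K^2+o(1).\tag{9}
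$$

For one sufficiently large fixed $K$, the two means differ by at least $(\beta_+-\beta_-)/2$. The first part of Lemma 2 then gives $V_{n,T_n}(u^\dagger)\ge c$.

Given $M$, now choose $K$ so large that (9) is eventually less than $c/M^2$. The second part of Lemma 2, applied to $u^\dagger$ and $u^\dagger+K/\sqrt n$, completes the proof. ∎

### A.5 Proof of Theorem 3

**The example.** Take $k=2$, and write $x=(1+\rho_0)(\cos\phi,\sin\phi)$ and $\rho=(\rho_0,y)$. Let $f(x)=(\cos2\phi,\sin2\phi)$ for $|x|\ge1/4$, extended smoothly with $f(0)=0$. Take $\xi_0=(1,0)$, $\xi_1=(0,1)$ and $L=r=2$.

Put $\delta=10^{-4}$, lift $\phi$ to the real line, and apply Theorem 1 with a sufficiently small tolerance. On $\{|\rho|\le1/2,\ |u|\le\delta/2\}$, the differences

$$
F_u(\phi,\rho)-(2\phi,0),\qquad g(\phi,\rho)-(1+\rho_0)\cos\phi,
$$

and their first two derivatives, have norm less than $\delta$. The point $(1,u)$ has polar coordinates $(\arctan u,\sqrt{1+u^2}-1)$. Hence the derivative of $\psi_1^*(u)-(u,0)$ also has norm less than $\delta$.

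By smoothness, these strict bounds hold in the same coordinates along all parallel lines $\theta(u)+\theta^\perp$, for $\theta^\perp$ in a small ball orthogonal to the line. So do the two properties recorded after the proof of Theorem 1. On each line $g=(h-\beta_0)/\alpha$ is free of $u$, because $u$ affects only complete cells.

Let $\Theta_0$ be the open set formed by these lines with $|u|<\delta/4$. We argue on one line, with constants uniform in $\theta^\perp$. Fubini's theorem then gives the almost-everywhere statements.

**Sensitivity of the population orbit.** Use dots for derivatives in $u$, and put $\Lambda_t=\dot\phi_t^*$. Differentiating the recursion shows that $|\Lambda_{t+1}-2\Lambda_t|$ and $|\dot\rho^*_{t+1}|$ are at most $\delta(\Lambda_t+|\dot\rho_t^*|+1)$. By induction,

$$
\Lambda_1\ge0.99,\qquad 1.9\le\Lambda_{t+1}/\Lambda_t\le2.1,\qquad|\dot\rho_t^*|\le2\delta\Lambda_t.\tag{10}
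$$

A second differentiation gives $|\ddot\psi^*_{t+1}|\le(2+2\delta)|\ddot\psi_t^*|+9\delta\Lambda_t^2$. Thus $\omega_t=|\ddot\psi_t^*|/\Lambda_t^2$ satisfies $\omega_{t+1}\le0.6\,\omega_t+3\delta$. There is therefore a fixed $t_0\ge2$ such that

$$
|\partial_u(1/\Lambda_T)|\le\omega_T\le10^{-3}\qquad(T\ge t_0).\tag{11}
$$

Write $H_T(u)=g\{\psi_T^*(u)\}=G_T\{\phi_T^*(u)\}$. By (10) and (11), $\rho_T^*$ and its first two derivatives with respect to $\phi_T^*$ are at most $11\delta$. Consequently $G_T$ and its first two derivatives are within $1/10$ of those of the cosine.

It follows that $|H_T|\le2$, $|H_T'|\le2\Lambda_T$ and $|H_T''|\le3\Lambda_T^2$. For all $u$ and $v$,

$$
|H_T(v)-H_T(u)-H_T'(u)(v-u)|\le C\Lambda_T(u)^2(v-u)^2.\tag{12}
$$

When $|v-u|\le1/\{2\Lambda_T(u)\}$, this follows from Taylor's theorem, since (11) gives $\Lambda_T\le2\Lambda_T(u)$ between the two points. Otherwise it follows from the bounds on $H_T$ and $H_T'(u)$.

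**The variance.** The sample orbit stays in $|\rho|\le1/2$. It can be lifted so that the change to polar coordinates multiplies each $|\nu_t|$ by at most a constant. Under parameter $v$, Lemmas 1 and 3(b) give

$$
\hat\beta^{(p)}=\beta_0(v)+\alpha H_T(\hat u_p)+O_*(n^{-1/2}),\qquad\|\hat u_p-v\|_4\le C_0/\sqrt n,
$$

where we set $\hat u_p=v$ on the exceptional event.

Expand $H_T$ about $u$ using (12). Taking $v=u$ bounds the variance from above. Taking $v=u+(2C_0+1)/\sqrt n$ gives

$$
|E_v\hat\beta-E_u\hat\beta|\ge\alpha|H_T'(u)|/\sqrt n-C(n^{-1/2}+\Lambda_T^2/n),
$$

so Lemma 2 bounds it from below. For large $n$ and $t_0\le T\le n$, we obtain

$$
c|H_T'|-C\Big(1+\frac{\Lambda_T^2}{\sqrt n}\Big)\le\sqrt{nV_{n,T}}\le C\Big(|H_T'|+1+\frac{\Lambda_T^2}{\sqrt n}\Big).\tag{13}
$$

**Exponential growth.** Letting $n\to\infty$ in (7) and (13) gives $\Sigma_T^{1/2}\ge c|H_T'|-C$.

Because $G_T$ is close to the cosine in $C^2$, the set $\{|G_T'|\le T^{-2}\}$ has length at most $CT^{-2}$ in each angular interval of length $2\pi$. By (11), $\log\Lambda_T$ is $10^{-3}$-Lipschitz as a function of the angle. The corresponding set of $u$ therefore has measure at most $CT^{-2}$.

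By the Borel–Cantelli lemma, almost every $u$ satisfies $|H_T'|\ge\Lambda_T/T^2$ for all large $T$. Since $1.9^2>3$, (10) gives $\Sigma_T\ge3^T$ eventually.

**The last-iteration estimator.** The analysis scores are bounded. The recorded draws lie in fixed boxes, so the empirical second moments of the imputation scores are bounded by a fixed constant with probability tending to one. It remains to bound the inverse Hessians in RW-MICE.

The complete cells make the logistic Hessian, and the coefficient block of the normal Hessian, uniformly negative definite. Let $\sigma^2$ be the recorded variance draw, and let $\tilde\sigma^2$ be the least-squares residual variance computed with the final values of $D$. Per record with $A$ observed, the Schur complement in the negative normal Hessian is

$$
(\tilde\sigma^2-\sigma^2/2)/\sigma^6.
$$

Both variances are within $\delta+o_p(1)$ of one. All components of RW-MICE are therefore bounded, with probability tending to one, by constants free of $T$. This proves (a).

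**All estimators.** Fix a small $\tau>0$ and put $K=30/\tau$. Let $I$ be an interval of values of $u$ with length $K/\sqrt n$. Let $T$ be the first time at which $\Lambda_T\ge\tau\sqrt n$ at its left endpoint. For large $n$, (10) gives $t_0\le T\le\log n$. By (10) and (11),

$$
\tau\sqrt n/2\le\Lambda_T\le3\tau\sqrt n\quad\text{on }I.
$$

The angle advances by more than $2\pi$ over the left half of $I$. That half therefore contains a point $u_1$ at which $G_T'=0$ and a point $u_2$ at which $|G_T'|\ge0.9$.

For $0\le s\le n^{-1/2}$, moving from $u_i$ to $u_i+s$ changes the angle by at most $3\tau$. Hence (13) gives

$$
V_{n,T}(u_1+s)^{1/2}\le C\tau^2+o(1),\qquad V_{n,T}(u_2+s)^{1/2}\ge c\tau-C\tau^2-o(1),
$$

with constants independent of $\tau$. Choose $\tau$ so small that these variances differ by a factor greater than $M^2$. In particular, the two subintervals are disjoint.

Put $E_n=\max_{t\le\log n}\operatorname{err}_{n,t}$. Applying Lemma 2 to each pair $(u_1+s,u_2+s)$ and integrating over $s$ gives

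$$
\int_IE_n\,du\ge p_M|I|,\qquad p_M=e^{-K^2}/(4K).
$$

Let $\mathcal B\subset\Theta_0$ be a box in the coordinates $(u,\theta^\perp)$. Tiling its lines by such intervals gives $\liminf_n\int_{\mathcal B}E_n\ge p_M|\mathcal B|$. Since $E_n\le1$, the reverse Fatou lemma gives

$$
\int_{\mathcal B}\limsup_nE_n\ge p_M|\mathcal B|.
$$

This holds for every such box, so Lebesgue's differentiation theorem proves (b). ∎

## References

*A missing guarantee for MICE: population-level convergence with nonparametric conditionals.* arXiv:2612.49031.

Andrade, G. P., Frongillo, R. and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. *Conference on Learning Theory*.

Bartlett, J. W. and Hughes, R. A. (2020). Bootstrap inference for multiple imputation under uncongeniality and misspecification. *Statistical Methods in Medical Research* 29, 3533–3546.

Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer.

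Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22, 581–586.

Funahashi, K. and Nakamura, Y. (1993). Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6, 801–806.

Hughes, R. A., White, I. R., Seaman, S. R., Carpenter, J. R., Tilling, K. and Sterne, J. A. C. (2014). Joint modelling rationale for chained equations. *BMC Medical Research Methodology* 14, 28.

Leeb, H. and Pötscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Annals of Statistics* 34, 2554–2591.

Leshno, M., Lin, V. Y., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

Li, F., Yu, Y. and Rubin, D. B. (2012). Imputing missing data by fully conditional models: some cautionary examples and guidelines. Technical report, Duke University.

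Liu, J., Gelman, A., Hill, J., Su, Y.-S. and Kropko, J. (2014). On the stationary distribution of iterative imputations. *Biometrika* 101, 155–173.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statistical Science* 9, 538–558.

Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* 87, 113–124.

van Buuren, S. and Groothuis-Oudshoorn, K. (2011). mice: Multivariate imputation by chained equations in R. *Journal of Statistical Software* 45(3), 1–67.

Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* 85, 935–948.

Yu, S., D'Agostino McGowan, L. and Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.

Zhu, J. and Raghunathan, T. E. (2015). Convergence properties of a sequential regression multiple imputation algorithm. *Journal of the American Statistical Association* 110, 1112–1124.
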